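\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}

\title{Sharp feasibility rates for a Tikhonov regularized second-order plus first-order primal-dual dynamical system: the role of the H\"older exponent of the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal-dual dynamical system of Zhu, Hu, and Fang for linear equality constrained convex optimization, with a slowly vanishing Tikhonov parameter $c/t^r$, $0<r<2$. Without regularization, the multiplier is bounded and the feasibility violation is $\OO(t^{-2})$. We ask whether these two properties survive the regularization. Although the system uses only gradients, the answer is decided by the H\"older exponent $\beta$ of the Hessian of the objective. For constraint operators with closed range, the worst-case decay exponent of the feasibility violation is exactly
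\[
\min\{2,\ (1+\beta)(1+r/2)\},
\]
and the multiplier is bounded for all problems if and only if $\beta>(2-r)/(2+r)$. In particular, a Lipschitz Hessian gives $\OO(t^{-2})$ feasibility together with strong convergence to the minimal norm solution, however small $r$ is. Below the threshold we construct finite dimensional convex problems on which the primal trajectory converges while the multiplier grows like a power of $t$. At the threshold we determine the exact logarithmic growth exponent.
\end{abstract}

\noindent\textbf{AMS classification:} 34D05; 34C29; 37N40; 90C25.

\section{Introduction}

Let $A:\X\to\Y$ be a bounded linear operator between real Hilbert spaces, with adjoint $A^T$. Given $b\in\Y$ and a convex function $f:\X\to\R$ with Lipschitz continuous gradient, consider
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b.
\end{equation}
A primal-dual method satisfies the constraint only in the limit, so the decay of $\|Ax-b\|$ is a basic measure of its performance. Our subject is how much of this decay is lost when a Tikhonov term is added to select the minimal norm solution.

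For unconstrained problems, Su, Boyd, and Cand\`es \cite{SBC} modelled Nesterov's method by an inertial equation with damping $\alpha/t$. Attouch, Chbani, and Riahi \cite{ACR} studied its regularization
\[
\text{(AVD)}_{\alpha,\epsilon}\qquad \ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0
\]
and found a trade-off. A rapidly vanishing $\epsilon$ preserves the rate $\OO(t^{-2})$ for the values, whereas a slowly vanishing $\epsilon$ drives the trajectory towards the minimal norm solution.

Inertial systems for \eqref{P} which are of second order in both variables were analysed in \cite{ZLC,BN}. He, Hu, and Fang \cite{HHF} showed that a first-order dual equation suffices for acceleration. Zhu, Hu, and Fang \cite{ZHF} then introduced the regularized system
\begin{equation}\label{S}
\begin{cases}
\ddot x(t)+\dfrac{\alpha}{t}\dot x(t)=-\nabla f(x(t))-A^T\lambda(t)-\rho A^T(Ax(t)-b)-\epsilon(t)x(t),\\[2mm]
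\dot\lambda(t)=t\Big(A\Big(x(t)+\dfrac{t}{\alpha-1}\dot x(t)\Big)-b\Big),
\end{cases}
\qquad t\ge t_0>0.
\end{equation}
For $\alpha\ge3$ and $\int^{\infty}t\epsilon(t)\,dt<\infty$, they proved that $\lambda$ is bounded and that $\|Ax(t)-b\|=\OO(t^{-2})$. Their selection theorem concerns slowly vanishing parameters, the model case being
\begin{equation}\label{par}
\alpha\ge3,\qquad \rho\ge0,\qquad \epsilon(t)=c/t^{r},\qquad c>0,\quad 0<r<2.
\end{equation}
Here they bound the augmented Lagrangian gap by $\OO(t^{-r})$, which gives $\|Ax(t)-b\|=\OO(t^{-r/2})$ if $\rho>0$. Their energy estimate allows $\lambda$ to grow like $t^{1-r/2}$.

System \eqref{S} has since been extended to separable problems \cite{SZT} and to general coefficients \cite{LHHX}. The closest recent results concern modified systems in finite dimensions. Li and Xiao \cite{LX} use damping proportional to $\sqrt{\epsilon(t)}$ and a correspondingly scaled dual equation. They prove convergence of both trajectories and the feasibility rate $o(\epsilon(t))$. Li, Xiao, He, and Zhao \cite{LXHZ} keep the damping $\alpha/t$ and add an implicit Hessian damping which also enters the dual equation. They prove convergence of the multiplier, including for slowly vanishing $\epsilon$. They obtain $\OO(t^{-2})$ feasibility at an extrapolated point when $\int^\infty t\epsilon(t)\,dt<\infty$ or $\epsilon(t)=c/t^2$.

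Under \eqref{par} a loss in the objective value is to be expected, because the regularization changes the objective. The constraint, however, is not changed. This suggests the following question.

\begin{quote}
\emph{Does the slow Tikhonov term in \eqref{S} really slow down feasibility, and can it make the multiplier unbounded?}
\end{quote}

The answer depends on a derivative of $f$ which does not occur in \eqref{S}. Let $\F_0$ be the class of convex functions with Lipschitz continuous gradient. For $0<\beta\le1$, let $\F_\beta$ consist of the $\mathcal C^2$ functions in $\F_0$ whose Hessian is $\beta$-H\"older continuous on bounded sets. Put
\begin{equation}\label{p}
p=(1+\beta)\Big(1+\frac r2\Big),\qquad\text{so that}\qquad p>2\iff\beta>\frac{2-r}{2+r}.
\end{equation}
For $f\in\F_\beta$ and $A$ with closed range, we prove the following.
\begin{itemize}
\item[(a)] If $p>2$, then $\lambda$ is bounded and $\|Ax(t)-b\|=\OO(t^{-2})$. This cannot be improved to $o(t^{-2})$.
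\item[(b)] If $p<2$, then $\|Ax(t)-b\|=o(t^{-p})$ and $\|\lambda(t)\|=o(t^{2-p})$. The exponent $p$ is optimal in both estimates, even among finite dimensional problems with two scalar constraints.
\item[(c)] If $p=2$, then $t^2\|Ax(t)-b\|$ and $\|\lambda(t)\|$ are $o((\ln t)^{(1-\beta)/2})$. The exponent of the logarithm is optimal in Hilbert space.
\end{itemize}
In all three cases $x(t)$ converges strongly to the minimal norm solution. The closed range assumption is automatic in finite dimensions. For every operator which violates it, the worst-case exponent is $1+r/2$, even when $f=0$. We are not aware of an earlier example of an unbounded multiplier for \eqref{S} under \eqref{par} on a problem with a saddle point, or of an earlier link between its rates and the regularity of the Hessian.

The exponent $p$ can be understood as follows. The multiplier and the component of $x$ normal to the constraint form an oscillator with frequency of order $t$. During one period, the tangential component of $x$ moves a distance of order at most $t^{-1-r/2}$. On this scale $\nabla f$ is affine up to an error of order $t^{-p}$, and only this error can resonate with the oscillator. Our upper bounds turn this observation into an averaging argument, in the spirit of the theory of strong constraining forces \cite{RU,Bo}. For the lower bounds, we prescribe a resonant trajectory and build a convex function around it. Convex functions with prescribed first-order dynamics were constructed, by different methods, in \cite{DL,BP}.

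Section 2 collects notation and preliminary estimates. The upper bounds are proved in Section 3 and the lower bounds for $p\le2$ in Section 4. Section 5 gives two examples, which show that the exponent $2$ cannot be raised and that the closed range assumption cannot be dropped.

\section{Preliminary results}

We assume \eqref{par} throughout, and we assume that the set
\[
\Omega=\{(x^*,\lambda^*):\ \nabla f(x^*)+A^T\lambda^*=0,\ Ax^*=b\}
\]
is nonempty. The minimal norm solution of \eqref{P} is denoted by $\bar x$. The vector field of \eqref{S} is globally Lipschitz in $(x,\dot x,\lambda)$, locally uniformly in $t$. Hence data at any time $t_1\ge t_0$ determine a unique classical solution on all of $[t_0,+\infty)$. We write $F\lesssim G$ if $F\le CG$ for a constant $C$ independent of time, and $F\asymp G$ if $F\lesssim G\lesssim F$ for large times. The argument $t$ is often omitted.

Fix $(x^*,\lambda^*)\in\Omega$ and set
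\[
g(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle+\frac\rho2\|Ax-b\|^2,\qquad g_\sigma(x)=g(x)+\frac\sigma2\|x\|^2 .
\]
The function $g$ is convex and nonnegative and has a Lipschitz gradient, so $\|\nabla g\|^2\lesssim g$. The primal equation reads
\[
\ddot x+\frac\alpha t\dot x+\nabla g_{\epsilon}(x)+A^T(\lambda-\lambda^*)=0.
\]

For $\sigma>0$, let $x_\sigma$ minimize $g_\sigma$ on $\{x:Ax=b\}$, and put $m(\sigma)=g_\sigma(x_\sigma)$ and $n(\sigma)=\frac12\|x_\sigma\|^2$. We use the classical properties of this Tikhonov path (see \cite{At,ABCR}):
\begin{equation}\label{path}
\|x_\sigma\|\le\|\bar x\|,\qquad \lim_{\sigma\to0}x_\sigma=\bar x,\qquad \|x_\sigma-x_{\sigma'}\|\le\frac{|\sigma-\sigma'|}{\sigma}\|\bar x\|.
\end{equation}
Moreover, $m$ is concave and $m'=n$. In particular, $n$ is nonincreasing.

\begin{lemma}[{\cite[Theorem 3.5 and its proof]{ZHF}}]\label{basic}
Every solution of \eqref{S} satisfies
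\[
t^2g_\epsilon(x)+\frac12\|(\alpha-1)(x-x^*)+t\dot x\|^2+\frac{\alpha-1}{2}\|\lambda-\lambda^*\|^2\lesssim t^{2-r}.
\]
Consequently $x$ is bounded, $\|\dot x\|+\|\nabla g_\epsilon(x)\|\lesssim t^{-r/2}$, and $\|\lambda\|\lesssim t^{1-r/2}$.
\end{lemma}

The next lemma is a quantitative form of the argument used for feasibility in \cite{HHF,ZHF}.

\begin{lemma}\label{dual}
Let $(x,\lambda)$ solve \eqref{S} and put $Z(t)=t^2(Ax(t)-b)$. Then
\begin{equation}\label{dualid}
(\alpha-1)\dot\lambda=\dot Z+\frac{\alpha-3}{t}Z,
\end{equation}
and $\|Z(t)\|\le\|Z(t_1)\|+2(\alpha-1)\max_{[t_1,t]}\|\lambda\|$ for $t\ge t_1\ge t_0$. In particular,
\begin{equation}\label{crude}
\|Ax(t)-b\|\lesssim t^{-1-r/2}.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{dualid} restates the dual equation. Multiplying it by $t^{\alpha-3}$ and integrating by parts, we get
\[
t^{\alpha-3}Z(t)=t_1^{\alpha-3}Z(t_1)+(\alpha-1)\Big(t^{\alpha-3}\lambda(t)-t_1^{\alpha-3}\lambda(t_1)-(\alpha-3)\int_{t_1}^ts^{\alpha-4}\lambda(s)\,ds\Big).
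\]
Since $\alpha\ge3$, the bound on $Z$ follows. Lemma \ref{basic} then gives \eqref{crude}.
\end{proof}

We shall also need a test for H\"older continuity.

\begin{lemma}\label{holder}
Let $0<\beta<1$, and let $F$ be a continuous map from $\X$ to a Banach space. Suppose that $F$ is $\mathcal C^1$ on $\{F\ne0\}$ and that $\|F\|^{1/\beta-1}\|DF\|$ is bounded there. Then $F$ is $\beta$-H\"older continuous.
\end{lemma}

\begin{proof}
Restriction to segments shows that $\|F\|^{1/\beta}$ is Lipschitz, say with constant $C>0$. Let $\|F(x)\|\ge\|F(x')\|$ and $\ell=\|F(x)\|^{1/\beta}$. If $\|x-x'\|\ge\ell/(2C)$, then $\|F(x)-F(x')\|\le2\ell^\beta\lesssim\|x-x'\|^\beta$. Otherwise $\|F\|^{1/\beta}\ge\ell/2$ on $[x,x']$, and hence $\|F(x)-F(x')\|\lesssim\ell^{\beta-1}\|x-x'\|\lesssim\|x-x'\|^\beta$.
\end{proof}

\section{Convergence rates of the feasibility violation}

In this section $A$ has closed range. Its Moore--Penrose inverse $A^\dagger$ is then bounded, and $P=A^\dagger A$ is the orthogonal projection onto $(\ker A)^\perp$. For a solution of \eqref{S}, set
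\[
y(t)=P(x(t)-x^*)=A^\dagger(Ax(t)-b),\qquad z(t)=x(t)-y(t).
\]
Thus $Az=b$ and $Ay=Ax-b$.

\subsection{A refined energy estimate}

We first sharpen Lemma \ref{basic} by centering its energy on the Tikhonov path, a device used for unconstrained dynamics in \cite{ABCR}.

\begin{lemma}\label{refined}
Let $f\in\F_0$ and let $(x,\lambda)$ solve \eqref{S}. There is a continuous function $H>0$ such that $t^{2-r}H(t)$ is nondecreasing,
\[
\lim_{t\to+\infty}H(t)=0,\qquad\int_{t_0}^{+\infty}\frac{H(t)}t\,dt<+\infty,
\]
and
\begin{equation}\label{Hbound}
\|x(t)-x_{\epsilon(t)}\|^2+t^r\|\dot x(t)\|^2+t^{r-2}\|\lambda(t)\|^2\lesssim H(t).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=1-r/2$, $K=1+r/\kappa$ and $\xi(t)=x_{\epsilon(t)}$. By \eqref{path}, $\xi$ is locally Lipschitz and $\|\dot\xi\|\lesssim1/t$ almost everywhere.

Since $z$ is feasible, $g_\sigma(z)\ge m(\sigma)+\frac\sigma2\|z-x_\sigma\|^2$. By \eqref{crude} and the boundedness of $x$, there is therefore a constant $C_0$ such that
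\begin{equation}\label{almost}
g_\sigma(x)\ge m(\sigma)+\frac\sigma2\|x-x_\sigma\|^2-C_0t^{-1-r/2},\qquad 0<\sigma\le K\epsilon(t_0).
\end{equation}
Let $D=g_\epsilon(x)-m(\epsilon)+C_0t^{-1-r/2}$. Apply \eqref{almost} with $\sigma=\epsilon$ and with $\sigma=K\epsilon$. By concavity, $m(K\epsilon)\ge m(\epsilon)+(K-1)\epsilon\, n(K\epsilon)$, so we obtain
\begin{equation}\label{D}
D\ge\frac\epsilon2\|x-\xi\|^2,\qquad r\epsilon\Big(n(K\epsilon)-\frac12\|x\|^2\Big)\le\kappa D.
\end{equation}
Define
\[
V=(\alpha-1)(x-\xi)+t\dot x,\qquad \mathcal E=t^2D+\frac12\|V\|^2+\frac{\alpha-1}2\|\lambda-\lambda^*\|^2 .
\]
The system gives
\[
\dot V=-t\nabla g_\epsilon(x)-tA^T(\lambda-\lambda^*)-(\alpha-1)\dot\xi,\qquad(\alpha-1)\dot\lambda=tAV.
\]
Since $m'=n$ and $|\langle V,\dot\xi\rangle|\lesssim t^{-r/2}$, we have almost everywhere
\[
\dot{\mathcal E}=2tD-(\alpha-1)t\langle\nabla g_\epsilon(x),x-\xi\rangle+rt\epsilon\Big(n(\epsilon)-\frac12\|x\|^2\Big)+\OO(t^{-r/2}).
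\]
Convexity gives $\langle\nabla g_\epsilon(x),x-\xi\rangle\ge D-C_0t^{-1-r/2}$. Using $\alpha\ge3$ and \eqref{D}, we conclude that
\[
\dot{\mathcal E}\le\frac\kappa t\mathcal E+rt\epsilon\big(n(\epsilon)-n(K\epsilon)\big)+Ct^{-r/2}.
\]
Hence $h=t^{r-2}\mathcal E$ satisfies $\dot h\le-\kappa h/t+k(t)$, where
\[
k(t)=rc\,\frac{n(\epsilon(t))-n(K\epsilon(t))}{t}+Ct^{r/2-2}\ge0.
\]
The function $k$ is integrable. Indeed, $K\epsilon(t)=\epsilon(K^{-1/r}t)$, and so
\[
\int_{t_0}^T\frac{n(\epsilon(t))-n(K\epsilon(t))}t\,dt\le\int_{K^{-1/r}T}^T\frac{n(\epsilon(t))}t\,dt\le\frac{\|\bar x\|^2\ln K}{2r}.
\]
Set
\[
H(t)=t^{-\kappa}\Big(1+t_0^\kappa h(t_0)+\int_{t_0}^ts^\kappa k(s)\,ds\Big).
\]
Then $h\le H$, $t^{r-2}\lesssim H$, and $t^{2-r}H$ is nondecreasing. Dominated convergence gives $H(t)\to0$, and Fubini's theorem gives $\int^\infty H(t)\,dt/t<\infty$. Finally, \eqref{Hbound} follows from \eqref{D}, the definition of $\mathcal E$, and $t\|\dot x\|\le\|V\|+C$.
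\end{proof}

\subsection{The energy of the normal oscillation}

Lemma \ref{refined} bounds the total energy. We now estimate how much of it can pass to the variables $(y,\lambda)$.

\begin{theorem}\label{upper}
Suppose that $A$ has closed range and $f\in\F_\beta$ with $0\le\beta\le1$, and let $p$ be given by \eqref{p}. For every solution of \eqref{S}, $x(t)\to\bar x$ strongly and
\[
\|\lambda(t)\|+t^2\|Ax(t)-b\|=
\begin{cases}
\OO(1),&p>2,\\
o\big((\ln t)^{(1-\beta)/2}\big),&p=2,\\
o(t^{2-p}),&p<2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Strong convergence follows from \eqref{path} and \eqref{Hbound}. Put $\nu(t)=t^{-r/2}\sqrt{H(t)}$. As $t\nu(t)$ is positive and nondecreasing, Lemmas \ref{dual} and \ref{refined} give
\begin{equation}\label{nu}
\|\dot x\|\lesssim\nu,\qquad\|\lambda\|\lesssim t\nu,\qquad\|y\|\lesssim\nu/t,\qquad \nu(s)\le2\nu(t)\ \text{ for } t/2\le s\le t.
\end{equation}
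This proves the theorem for $\beta=0$. From now on let $\beta>0$, and put
\[
e(t)=t^{-\beta}\nu(t)^{1+\beta}+t^{-1-r/2}=t^{1-p}H(t)^{(1+\beta)/2}+t^{-1-r/2}.
\]

\medskip\noindent\textbf{Step 1: The normal energy.} Define
\begin{gather*}
\psi=(A^\dagger)^T\nabla g_\epsilon(z),\qquad\mu=\lambda-\lambda^*+\psi,\qquad v=(\alpha-1)y+t\dot y,\\
N=\nabla g_\epsilon(x)-\nabla g_\epsilon(z),\qquad B=g_\epsilon(x)-g_\epsilon(z)-\langle\nabla g_\epsilon(z),y\rangle .
\end{gather*}
The function $\psi$ is bounded, takes values in $\operatorname{ran}A$, and satisfies $A^T\psi=P\nabla g_\epsilon(z)$. Also $\|N\|\lesssim\|y\|$ and $0\le B\le\langle N,y\rangle$. From \eqref{S} we obtain
\begin{equation}\label{osc}
\dot v=-t(A^T\mu+PN),\qquad\dot\mu=\frac t{\alpha-1}Av+\dot\psi .
\end{equation}
Direct differentiation gives $\dot B=\langle N,\dot y\rangle+\langle N-\nabla^2g_\epsilon(z)y,\dot z\rangle+\frac{\dot\epsilon}2\|y\|^2$. Therefore
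\[
\mathcal I=\frac12\|v\|^2+\frac{\alpha-1}2\|\mu\|^2+t^2B
\]
satisfies
\begin{equation}\label{Idot}
\dot{\mathcal I}=(\alpha-1)\langle\mu,\dot\psi\rangle+t^2\langle N-\nabla^2g_\epsilon(z)y,\dot z\rangle+t\big(2B-(\alpha-1)\langle N,y\rangle\big)+\frac{t^2\dot\epsilon}2\|y\|^2 .
\end{equation}
The last two terms are nonpositive. Let $M(t)=1+\max_{[t_0,t]}\sqrt{\mathcal I}$. By Lemma \ref{dual},
\begin{equation}\label{M}
\|v\|+\|\mu\|+\|\lambda\|+t^2\|y\|\lesssim M.
\end{equation}
By the H\"older continuity of the Hessian, \eqref{nu} and \eqref{M}, the second term in \eqref{Idot} is bounded by a constant times $t^2\|y\|^{1+\beta}\nu\lesssim M(\nu/t)^\beta\nu$. Thus
\begin{equation}\label{Iineq}
\dot{\mathcal I}\le(\alpha-1)\langle\mu,\dot\psi\rangle+CMe.
\end{equation}

\medskip\noindent\textbf{Step 2: Averaging the forcing term.} The multiplier does not occur in the tangential equation
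\[
\ddot z=-\frac\alpha t\dot z-(\mathrm{Id}-P)\nabla g_\epsilon(x),
\]
so Lemma \ref{basic} gives $\|\ddot z\|\lesssim t^{-r/2}$. For large $t$ and $t-1/t\le s\le t$, it follows that
\[
\|z(t)-z(s)\|\lesssim\nu(t)/t,\qquad\|\dot z(t)-\dot z(s)\|\lesssim t^{-1-r/2}.
\]
We have $\dot\psi=(A^\dagger)^T(\nabla^2g(z)\dot z+\epsilon\dot z+\dot\epsilon z)$, and the derivative of $\epsilon\dot z+\dot\epsilon z$ is $\OO(t^{-r/2})$. Hence, for the same $s$ and $t$,
\[
\|\dot\psi(t)\|\lesssim t^{-r/2},\qquad\|\dot\psi(t)-\dot\psi(s)\|\lesssim e(t).
\]
Let $\phi(t)=t\big(\psi(t)-\psi(t-1/t)\big)$ be the mean of $\dot\psi$ over $[t-1/t,t]$. It takes values in $\operatorname{ran}A$, and
\[
\dot\phi(t)=\frac{\phi(t)-\dot\psi(t-1/t)}t+t\big(\dot\psi(t)-\dot\psi(t-1/t)\big).
\]
Consequently,
\begin{equation}\label{phi}
\|\phi\|\lesssim t^{-r/2},\qquad\|\dot\psi-\phi\|\lesssim e,\qquad\|\dot\phi\|\lesssim te.
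\end{equation}
Using \eqref{osc}, \eqref{M}, \eqref{phi} and $AA^\dagger\phi=\phi$, we find
\[
\frac d{dt}\frac{\langle v,A^\dagger\phi\rangle}t=-\langle\mu,\phi\rangle-\langle N,A^\dagger\phi\rangle+\frac{\langle v,A^\dagger\dot\phi\rangle}t-\frac{\langle v,A^\dagger\phi\rangle}{t^2}=-\langle\mu,\dot\psi\rangle+\OO(Me).
\]

\medskip\noindent\textbf{Step 3: Conclusion.} By Step 2 and \eqref{Iineq}, the corrected energy $\mathcal J=\mathcal I+\frac{\alpha-1}t\langle v,A^\dagger\phi\rangle$ satisfies
\[
\dot{\mathcal J}\le CMe,\qquad|\mathcal J-\mathcal I|\le CM
\]
for large $t$. Since $M\ge1$ is nondecreasing, integration gives $\mathcal I(s)\lesssim M(t)(1+\int_{t_0}^te)$ for all $t_0\le s\le t$. Take the maximum over $s$ and divide by $M(t)$. This yields
\[
M(t)\lesssim1+\int_{t_0}^ts^{1-p}H(s)^{(1+\beta)/2}\,ds.
\]
As $H(t)\to0$, the right-hand side is bounded if $p>2$ and is $o(t^{2-p})$ if $p<2$. If $p=2$, then $\beta<1$, and H\"older's inequality gives
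\[
\int_T^tH(s)^{(1+\beta)/2}\,\frac{ds}s\le\Big(\int_T^{\infty}H(s)\,\frac{ds}s\Big)^{(1+\beta)/2}\Big(\ln\frac tT\Big)^{(1-\beta)/2}.
\]
The first factor tends to zero as $T\to+\infty$. In view of \eqref{M}, the theorem follows.
\end{proof}

\begin{remark}
We have $\min\{2,p\}\ge1+r/2>r$. The feasibility violation of \eqref{S} thus always decays faster, by a power of $t$, than the bound $o(\epsilon(t))$ obtained for the system of \cite{LX}. If $\beta=1$, then $p=2+r$. In particular, for every $\mathcal C^3$ objective in $\F_0$ on a finite dimensional space, the feasibility rate of \cite[Theorem 3.2]{ZHF} extends from $r>2$ to all $0<r<2$.
\end{remark}

\section{Unbounded multipliers and optimality of the rates}

We now show that the growth permitted by Theorem \ref{upper} does occur. The parameters in \eqref{par} are arbitrary but fixed.

\begin{theorem}\label{lower}
Let $\beta\ge0$ satisfy $p\le2$. In each of the following cases there are a problem \eqref{P}, with $f\in\F_\beta\cap\mathcal C^2$, $A$ onto $\R^2$ and $\Omega\neq\emptyset$, and a solution of \eqref{S} with the stated behavior.
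\begin{itemize}
\item[(i)] Let $p<2$, and let $q>p$ be sufficiently close to $p$. Then $\X$ is finite dimensional and
\[
\|\lambda(t)\|\asymp t^2\|Ax(t)-b\|\asymp t^{2-q}.
\]
\item[(ii)] Let $\gamma>(1+\beta)/2$ be sufficiently close to $(1+\beta)/2$. Then $\X$ is separable and
\[
\|\lambda(t)\|\asymp t^2\|Ax(t)-b\|\asymp
\begin{cases}t^{2-p}(\ln t)^{-\gamma},&p<2,\\(\ln t)^{1-\gamma},&p=2.\end{cases}
\]
\end{itemize}
\end{theorem}

The trajectory will have three components. The first drifts slowly towards the minimal norm solution and supplies energy. The second is an almost periodic motion with speed close to $t^{-r/2}$. It serves as a clock, since together with the drift it allows the autonomous function $f$ to read the time from the position. The third is normal to the constraint, and $f$ uses the clock to force it at its resonant frequency. Auxiliary notation is local to this section.

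\subsection{Scales and the clock}

Note that $\beta<1$. Fix a small $\eta>0$, and let $\delta(t)=t^{-\eta}$ in case (i) and $\delta(t)=(\ln t)^{-\eta}$ in case (ii). For large $t$ define
\begin{gather*}
d=-t\dot\delta,\qquad w=\delta^5\sqrt{\epsilon d},\qquad a=w^{2/(2+\beta)},\qquad\omega=a^{\beta/2},\\
\sigma=\delta^7d,\qquad\ell_1=\delta^2a,\qquad\ell_2=w/t,\qquad Y=\delta\ell_2^{1+\beta},\qquad
R=\begin{cases}t^2Y,&p<2,\\t^2Y\ln t,&p=2.\end{cases}
\end{gather*}
Here $a$, $\omega$ and $w=a\omega$ will be the amplitude, frequency and speed of the clock. With $\eta'=\eta(1+\frac{11}2(1+\beta))$, we have
\[
Y\asymp t^{-p-\eta'}\ \text{ in case (i)},\qquad Y\asymp t^{-p}(\ln t)^{-(1+\beta)/2-\eta'}\ \text{ in case (ii)}.
\]
It therefore suffices to construct, for every small $\eta$, an example with $\|\lambda\|\asymp t^2\|Ax-b\|\asymp R$.

Each scale is a positive multiple of a power of $t$ times a power of $\ln t$. For such a function $F$, write $G=\OO_*(F)$ if $|G^{(j)}|\lesssim t^{-j}F$ for every $j\ge0$. In particular, $F=\OO_*(F)$. For small $\eta$ and large $t$,
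\begin{equation}\label{scales}
\ell_2\le\ell_1\le\sigma,\qquad \ell_1\le a\le1,\qquad\frac\epsilon{\omega^2}+\frac1{t\omega}\le\delta^5,\qquad\epsilon\le d^2 .
\end{equation}
Indeed, up to logarithms and factors $t^{\OO(\eta)}$, the functions $\delta,d,\sigma$ equal $1$, while
\[
\ell_2=t^{-1-r/2},\qquad \ell_1=a=t^{-r/(2+\beta)},\qquad \epsilon/\omega^2=t^{-2r/(2+\beta)},\qquad t\omega\ge t^{2/3}.
\]
We also have
\begin{equation}\label{R}
\dot R/t=\OO_*(Y),\qquad\epsilon R/t^2\lesssim Y,\qquad R/t^2=o(\ell_2).
\end{equation}
This is immediate for $p<2$. For $p=2$ it holds because $\beta>0$ and $R$ is a multiple of a power of $\ln t$.

The clock must not return too close to its earlier positions. We regard complex spaces as real Hilbert spaces.

\begin{lemma}\label{clock}
Let $\mathcal U=\C^{n+1}$ with $n=\lceil2/\eta\rceil$ in case (i), and let $\mathcal U$ be the space of square summable complex sequences in case (ii). Index the coordinates by $j\ge0$. There are $c_j>0$ and $\nu_j\in[1,2]$, with $\nu_0=1$ and $\sum_j\nu_j^2c_j^2=1$, such that $\zeta(\theta)=(c_je^{\ii\nu_j\theta})_j$ satisfies
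\[
\|\zeta(\theta+2\pi k)-\zeta(\theta)\|\gtrsim\delta(k+2)
\]
uniformly in $\theta\in\R$ and in the integers $k\ge1$.
\end{lemma}

\begin{proof}
Choose $\nu_j$, $j\ge1$, independently and uniformly in $[1,2]$. The squared distance in question is $\sum_jc_j^2X_{jk}$, where $X_{jk}=|e^{2\pi\ii k\nu_j}-1|^2$.

In case (i), take $c_j=1$. The event that $\operatorname{dist}(k\nu_j,\mathbb Z)\le\frac12(k+2)^{-\eta}$ for all $1\le j\le n$ has probability at most $(k+2)^{-2}$. Outside this event the required bound holds for $k$.

In case (ii), take $c_j^2=(j+1)^{-1-2\eta}$ and $J=\lceil16\ln(k+2)\rceil$. For $j\ge1$, the variables $X_{jk}$ lie in $[0,4]$ and have mean $2$. By Hoeffding's inequality, the event $\sum_{J<j\le2J}X_{jk}\le J$ has probability at most $e^{-J/8}\le(k+2)^{-2}$. Outside it,
\[
\sum_jc_j^2X_{jk}\ge J(2J+1)^{-1-2\eta}\gtrsim\delta(k+2)^2 .
\]

Since $\sum_{k\ge1}(k+2)^{-2}<1$, some choice of frequencies works for all $k$. Multiplying the $c_j$ by a common constant gives the normalization.
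\end{proof}

Let $Q=\operatorname{diag}(\nu_j)$. Each derivative of $\zeta$ is bounded, $\|\zeta\|$ is constant, and
\[
\zeta''=-Q^2\zeta,\qquad\|\zeta'\|=\|Q\zeta\|=1,\qquad\langle\zeta,\zeta'\rangle=0 .
\]

\subsection{Construction of the problem}

\begin{proof}[Proof of Theorem \ref{lower}]
Take
\[
\X=\R\times\mathcal U\times\C,\qquad x=(s,u,y),\qquad \Y=\C,\qquad Ax=\sqrt{\alpha-1}\,y,\qquad b=0 .
\]
The objective will be $f=f_0+f_1+f_2$, where $f_1,f_2$ are small corrections to
\[
f_0(x)=\varphi(s)+V(u)+\tfrac12|y|^2 .
\]
The function $\varphi$ is chosen in Step 2. We set $V(u)=V_0(\|Qu\|)$, where $V_0(0)=V_0'(0)=0$ and $V_0''(\varsigma)=(1+\beta)\min\{\varsigma,1\}^\beta$. Near the origin, $V(u)=\|Qu\|^{2+\beta}/(2+\beta)$. Thus $V\in\F_\beta\cap\mathcal C^2$, and
\begin{equation}\label{V}
\nabla V(u)=\|Qu\|^\beta Q^2u,\qquad\nabla^2V(u)\succeq\|u\|^\beta\,\mathrm{Id}\qquad\text{for }0<\|Qu\|\le1.
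\end{equation}

\medskip\noindent\textbf{Step 1: The trajectory.} Let $\theta(t)$ be a primitive of $\omega(t)$, and put
\[
h=1+\rho(\alpha-1),\qquad\tau=t^2/2,\qquad U=R\,\tau^{-1+\ii h/4},\qquad W=Ue^{\ii\tau}.
\]
For large $t$, define $\hat x=(\hat s,\hat u,\hat y)$ and $\hat\lambda$ by
\[
\hat s=1-\delta,\qquad\hat u=a\,\zeta(\theta),\qquad\hat y=\dot W/t,\qquad\sqrt{\alpha-1}\,\hat\lambda=t^2\hat y+(\alpha-3)W.
\]
Then $\sqrt{\alpha-1}\,\dot{\hat\lambda}=(\alpha-1)t\hat y+t^2\dot{\hat y}$, which is the dual equation of \eqref{S}. Moreover,
\begin{equation}\label{size}
|\hat\lambda|\asymp t^2|\hat y|\asymp R,\qquad\hat y=e^{\ii\tau}\OO_*(R/t^2),\qquad\dot{\hat y}=e^{\ii\tau}\OO_*(R/t).
\end{equation}

\medskip\noindent\textbf{Step 2: The missing force.} The primal equation holds exactly when $\nabla(f_1+f_2)(\hat x)=G$, where $G=(G_s,G_u,G_y)$ is given by
\begin{align}
-G_s&=\ddot{\hat s}+\frac\alpha t\dot{\hat s}+\epsilon\hat s+\varphi'(\hat s),\label{Gsdef}\\
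-G_u&=\ddot{\hat u}+\frac\alpha t\dot{\hat u}+\epsilon\hat u+\nabla V(\hat u),\notag\\
-G_y&=\ddot{\hat y}+\frac\alpha t\dot{\hat y}+(h+\epsilon)\hat y+\sqrt{\alpha-1}\,\hat\lambda.\notag
\end{align}
Let primes on $W$ and $U$ denote derivatives in $\tau$. Since $\hat y=W'$,
\begin{align*}
-G_y&=2\tau W'''+(\alpha+1)W''+(2\tau+h+\epsilon)W'+(\alpha-3)W\\
&=e^{\ii\tau}\big(-4\tau U'+(\ii h-4)U+\ii\epsilon U+\OO_*(R/t^4)\big).
\end{align*}
The choice of $U$ gives $-4\tau U'+(\ii h-4)U=-4\tau^{\ii h/4}\dot R/t$. By \eqref{R} and $t^{-2}\lesssim\epsilon$, we obtain
\begin{equation}\label{Gy}
G_y=e^{\ii\tau}\OO_*(Y).
\end{equation}
By \eqref{V}, $\nabla V(\hat u)$ cancels the term $a\omega^2\zeta''(\theta)$ of $\ddot{\hat u}$. Hence
\begin{equation}\label{Gu}
\begin{aligned}
-G_u&=\Big(\ddot a+\frac\alpha t\dot a+\epsilon a\Big)\zeta(\theta)+\Big(2\dot a\omega+a\dot\omega+\frac\alpha ta\omega\Big)\zeta'(\theta)\\
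&=\OO_*(\epsilon a)\,\zeta(\theta)+\OO_*(w/t)\,\zeta'(\theta).
\end{aligned}
\end{equation}
The oscillating factors cancel in the following inner products:
\[
\langle G_u,\dot{\hat u}\rangle=\OO_*(\epsilon a^2/t)+\OO_*(w^2/t),\qquad\langle G_y,\dot{\hat y}\rangle=\OO_*(YR/t).
\]
Both are $\OO_*(w^2/t)$, because $\epsilon\le\omega^2$, $Y\le\ell_2$ and $R\le t^2\ell_2$. We now \emph{define}
\begin{equation}\label{Gs}
G_s=-\frac td\big(\langle G_u,\dot{\hat u}\rangle+\langle G_y,\dot{\hat y}\rangle\big)=\OO_*(w^2/d)=\OO_*(\delta^{10}\epsilon).
\end{equation}
Since $\dot{\hat s}=d/t$, this choice means that $G$ does no work along the trajectory:
\begin{equation}\label{work}
\langle G(t),\dot{\hat x}(t)\rangle=0 .
\end{equation}

For a large $t_1$, use \eqref{Gsdef} to define $\varphi'$ on $[\hat s(t_1),1)$. Then $\varphi'(\hat s)=-\epsilon+\OO_*(\delta\epsilon)$, and differentiation yields
\begin{equation}\label{varphi}
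\varphi''(\hat s)=\frac\epsilon d\big(r+\OO_*(\delta)\big),\qquad|\varphi'''(\hat s)|\lesssim\frac\epsilon{d^2}\le1 .
\end{equation}
Thus $\varphi''>0$ on this interval, and $\varphi',\varphi''\to0$ as $s\uparrow1$. Normalize $\varphi(1^-)=0$, set $\varphi=0$ on $[1,+\infty)$, and continue $\varphi$ to the left of $\hat s(t_1)$ by its Taylor polynomial of degree two. The resulting function is convex, with bounded and Lipschitz second derivative. Hence $f_0\in\F_\beta\cap\mathcal C^2$.

\medskip\noindent\textbf{Step 3: Reading the time from the position.} Let $t_2\ge2t_1$ be large. The implied constants below do not depend on $t_2$. Call a time $T\ge t_2$ \emph{active} at $x=(s,u,y)$ if the coordinate $u_0$ satisfies $u_0=|u_0|e^{\ii\theta(T)}$ and
\begin{equation}\label{tube}
|s-\hat s(T)|\le2\sigma(T),\qquad\|u-\hat u(T)\|\le2\ell_1(T).
\end{equation}
On each of the intervals $[\frac45T,T]$ and $[T,\frac54T]$, the function $\hat s$ increases by an amount comparable to $d(T)$. As $\sigma=o(d)$ and $\ell_1=o(a)$, the inequalities \eqref{tube} imply
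\begin{equation}\label{loc}
s=\hat s(\widetilde T)\ \text{ for some }\widetilde T\in[\tfrac45T,\tfrac54T],\qquad|u_0|\asymp\|u\|\asymp a(T).
\end{equation}

At most one time is active at any point. Indeed, suppose that $T<T'$ are both active. Then $T'<2T$ by \eqref{loc}, and $\theta(T')-\theta(T)=2\pi k$ for an integer $k\ge1$. Since $\omega\le1$, we have $k+2\le T$. Lemma \ref{clock} and the constancy of $\|\zeta\|$ give
\[
\|\hat u(T')-\hat u(T)\|\ge\sqrt{a(T)a(T')}\,\|\zeta(\theta(T'))-\zeta(\theta(T))\|\gtrsim a(T)\delta(T).
\]
By \eqref{tube}, the same distance is $\OO(a(T)\delta(T)^2)$. This is impossible when $t_2$ is large.

Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,+\infty)$. With all functions of time evaluated at $T$, put
\begin{align*}
\Xi(T,x)&=\Big(1-\chi\Big(\frac T{t_2}\Big)\Big)\,\chi\Big(\frac{(s-\hat s)^2}{\sigma^2}+\frac{\|u-\hat u\|^2}{\ell_1^2}\Big),\\
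\Phi_1(T,x)&=\Xi(T,x)\,\big(G_s\,(s-\hat s)+\langle G_u,u-\hat u\rangle\big),\\
\Phi_2(T,x)&=\Xi(T,x)\,\chi\big(|y|^2/\ell_2^2\big)\,\langle G_y,y-\hat y\rangle .
\end{align*}
For $i=1,2$, define $f_i(x)=\Phi_i(T,x)$ if $T$ is active at $x$, and $f_i(x)=0$ if no time is active at $x$. In particular, $f_i=0$ on $\{s\ge1\}$.

These functions are smooth on $\{s<1\}$. By \eqref{loc}, the active times near a given point of this set lie in a compact interval. If $u_0=0$ at that point, \eqref{loc} shows that $f_i$ vanishes nearby. Otherwise $f_i$ is locally a finite sum of the smooth functions $\Phi_i(T_k(x),x)$, where $T_k(x)=\theta^{-1}(\arg u_0+2\pi k)$. A summand whose time is not active at the point vanishes near that point.

\medskip\noindent\textbf{Step 4: Derivatives of the corrections.} Fix a point with active time $T$, and evaluate all scales at $T$. Near this point $f_i(x)=\Phi_i(T(x),x)$, where $T(\cdot)$ is one of the branches $T_k$. For $e=(e_s,e_u,e_y)\in\X$ and $i=1,2$, put
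\[
|e|_i=\frac{|e_s|}\sigma+\frac{\|e_u\|+|e_y|}{\ell_i}.
\]
We claim that
\begin{equation}\label{der}
|D^jf_i(x)[e,\dots,e]|\lesssim\delta\,\ell_i^{2+\beta}\,|e|_i^j,\qquad0\le j\le3 .
\end{equation}

Introduce the time scales $\Delta_i=\ell_i/w$, that is, $\Delta_1=\delta^2/\omega$ and $\Delta_2=1/T$. By \eqref{scales}, $\Delta_2\le\Delta_1\le\delta^7T$. The derivatives of $\theta^{-1}$ of positive order are $\OO(1/\omega)$, and the $j$th derivative of $\arg u_0$ is $\OO(a^{-j})$. Hence, for $1\le j\le 3$,
\[
|D^jT(x)[e,\dots,e]|\lesssim\omega^{-1}(\|e_u\|/a)^j\le\Delta_i|e|_i^j .
\]
For the same $j$, the trajectory satisfies
\[
|\hat s^{(j)}|\lesssim dT^{-j}\le\sigma\Delta_1^{-j},\qquad\|\hat u^{(j)}\|\lesssim a\omega^j\le\ell_1\Delta_1^{-j}.
\]
For $0\le j\le3$, the estimates \eqref{scales}, \eqref{R}, \eqref{size} and \eqref{Gy}--\eqref{Gs} give
\begin{gather*}
|\hat y^{(j)}|\lesssim\ell_2\Delta_2^{-j},\qquad \ell_2|G_y^{(j)}|\lesssim\delta\ell_2^{2+\beta}\Delta_2^{-j},\\
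\sigma|G_s^{(j)}|+\ell_1\|G_u^{(j)}\|\lesssim\delta^7w^2\omega^j\le\delta\ell_1^{2+\beta}\Delta_1^{-j}.
\end{gather*}
In the last line we used $\epsilon a+w/T\le\delta^5\omega w$ and $\ell_1^{2+\beta}=\delta^{4+2\beta}w^2$.

Now measure time in units of $\Delta_i$, the variable $s$ in units of $\sigma$, and $(u,y)$ in units of $\ell_i$. In these units, the displayed bounds show that $\Phi_i/(\delta\ell_i^{2+\beta})$ has bounded derivatives of orders $0$ to $3$, and that $T(\cdot)$ has bounded derivatives of orders $1$ to $3$. Derivatives falling on the scales $\sigma,\ell_1,\ell_2$ inside the cutoffs, or on $\chi(T/t_2)$, only produce factors $\OO(\Delta_i/T)$. The chain rule proves \eqref{der}.

\medskip\noindent\textbf{Step 5: Regularity and convexity.} Since $\ell_i\le\sigma$, \eqref{der} and polarization give
\[
\|D^jf_i(x)\|\lesssim\delta\ell_i^{2+\beta-j},\qquad0\le j\le3 .
\]
The active time tends to infinity as $s\uparrow1$. Thus $f_i$, $Df_i$ and $D^2f_i$ tend to zero uniformly as $s\uparrow1$, and so $f_i\in\mathcal C^2(\X)$. If $\beta>0$, then
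\[
\|D^2f_i\|^{1/\beta-1}\|D^3f_i\|\lesssim\ell_i^{1-\beta}\ell_i^{\beta-1}=1,
\]
and $D^2f_i$ is $\beta$-H\"older continuous by Lemma \ref{holder}.

At a point with an active time, \eqref{V}, \eqref{varphi} and \eqref{loc} yield
\[
D^2f_0(x)[e,e]\gtrsim\frac\epsilon d\,e_s^2+\omega^2\|e_u\|^2+|e_y|^2\gtrsim\omega^2\ell_i^2|e|_i^2\ge\ell_i^{2+\beta}|e|_i^2,\qquad i=1,2.
\]
Here we used $\epsilon\sigma^2/d=\omega^2\ell_1^2$, $\ell_2\le\ell_1$ and $\ell_i^\beta\le a^\beta=\omega^2\le1$. Compare this with \eqref{der}, and choose $t_2$ so that $\delta(t_2)$ is small enough. Then
\[
|D^2(f_1+f_2)(x)[e,e]|\le\tfrac12D^2f_0(x)[e,e].
\]
At all other points the left-hand side is zero. Therefore $f=f_0+f_1+f_2$ is convex with bounded Hessian, and $f\in\F_\beta\cap\mathcal C^2$. Since $\nabla f(1,0,0)=0$, we have $((1,0,0),0)\in\Omega$.

\medskip\noindent\textbf{Step 6: Verification of the equation.} Let $t>2t_2$ be so large that $|\hat y(t)|<\ell_2(t)$. The active time at $\hat x(t)$ is $t$, and all cutoff factors equal $1$ nearby. Hence, near $\hat x(t)$,
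\[
(f_1+f_2)(x)=\langle G(T(x)),x-\hat x(T(x))\rangle .
\]
Differentiating and using \eqref{work}, we obtain
\[
\nabla(f_1+f_2)(\hat x(t))=G(t)-\langle G(t),\dot{\hat x}(t)\rangle\nabla T(\hat x(t))=G(t).
\]
Thus $(\hat x,\hat\lambda)$ solves \eqref{S} for all large $t$. Solving \eqref{S} backwards extends it to $[t_0,+\infty)$, and \eqref{size} completes the proof.
\end{proof}

\begin{remark}
For $p<2$, the divergence cannot be cured by changing the extrapolation coefficient. Replace $1/(\alpha-1)$ in the dual equation by any $\vartheta>0$, as in \cite{LHHX}. Take $Ax=y/\sqrt\vartheta$, $h=1+\rho/\vartheta$ and $\hat\lambda/\sqrt\vartheta=t^2\hat y+(1/\vartheta-2)W$. The dual equation still holds, and $G_y$ changes by $e^{\ii\tau}\OO_*(R/t^2)=e^{\ii\tau}\OO_*(Y)$. The rest of the proof is unchanged. This contrasts with the system of \cite{LXHZ}, whose implicit Hessian damping makes the multiplier converge for every $f\in\F_0$ in finite dimensions.
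\end{remark}

\begin{remark}
The dimension in Theorem \ref{lower}(i) is $\OO(1/(q-p))$, and the example for $p=2$ is infinite dimensional. We make no claim about the optimal exponent in a fixed dimension, or about the borderline case in finite dimensions.
\end{remark}

\section{Two examples with zero objective function}

We finally show that additional smoothness of $f$ can neither improve the rate $\OO(t^{-2})$ nor replace the closed range assumption.

\subsection{A scalar problem}

\begin{proposition}\label{two}
Let $\X=\Y=\R$, $f=0$, $A=1$ and $b=0$. Some solution of \eqref{S} satisfies $\limsup_{t\to+\infty}t^2|x(t)|>0$.
\end{proposition}

\begin{proof}
In the notation of the proof of Theorem \ref{upper}, we have $z=\psi=0$, $y=x$, $\mu=\lambda$ and $N=(\rho+\epsilon)x$. By \eqref{Idot}, $-Ctx^2\le\dot{\mathcal I}\le0$, with $C$ independent of the solution.

Prescribe $x(t_1)=\dot x(t_1)=0$ and $\lambda(t_1)=1$. For $t\ge t_1$, the monotonicity of $\mathcal I$ shows that $v$ is bounded and $|\lambda|\le1$. Lemma \ref{dual} then gives $t^2|x|\le2(\alpha-1)$. Hence $\mathcal I(t)\ge\frac{\alpha-1}2-C't_1^{-2}\ge\frac12$ if $t_1$ is large. With $\tau=t^2/2$,
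\[
\frac{d(t^2x)}{d\tau}=v+o(1),\qquad\frac{dv}{d\tau}=-\lambda+o(1),\qquad\frac{d\lambda}{d\tau}=\frac v{\alpha-1}.
\]
In particular, $v$ and $\lambda$ are Lipschitz functions of $\tau$. If $t^2x\to0$, then the integrals of $v$ over $\tau$-intervals of any fixed length tend to zero, which forces $v\to0$. The same argument then gives $\lambda\to0$. So $\mathcal I\to0$, a contradiction.
\end{proof}

Together with Theorems \ref{upper} and \ref{lower}, this shows that $\min\{2,p\}$ is exactly the largest $q$ such that $\|Ax(t)-b\|=\OO(t^{-q})$ for all solutions of \eqref{S} and all problems with $f\in\F_\beta$ and $\operatorname{ran}A$ closed. The value is the same if only finite dimensional problems are allowed.

\subsection{Constraint operators without closed range}

\begin{proposition}\label{nonclosed}
Let $f=0$ and let $A$ be any operator whose range is not closed. There is $b\in\operatorname{ran}A$ such that every solution of \eqref{S} satisfies
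\[
\limsup_{t\to+\infty}t^q\|Ax(t)-b\|=+\infty\qquad\text{for all }q>1+r/2 .
\]
Thus the exponent in \eqref{crude} is optimal, and $\lambda$ is unbounded.
\end{proposition}

\begin{proof}
Zero is an accumulation point of the spectrum of $A^TA$. Choose $\sigma_j>0$ with $\sigma_{j+1}\le\sigma_j/4$, and unit vectors $e_j$ in the spectral subspaces of $A^TA$ for the intervals $[\sigma_j^2,4\sigma_j^2]$, $j\ge1$. These vectors are orthonormal, $\|Ae_j\|\le2\sigma_j$, and $e_j=A^Te_j'$ with $\|e_j'\|\le1/\sigma_j$. Put $x^*=\sum_je_j/j$ and $b=Ax^*$, so that $(x^*,0)\in\Omega$.

Suppose that $\|Ax(t)-b\|\lesssim t^{-q}$ for some $q>1+r/2$. We may assume $q<2$. Then \eqref{dualid} gives $\|\lambda\|\lesssim t^{2-q}$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(1,2)$, and let $\tilde x_T$ be the mean of $x(t)$ with weight $\chi(t/T)\epsilon(t)$. Multiply the primal equation by $\chi(t/T)$ and integrate. Since $x$ is bounded, integration by parts shows that $\ddot x+\frac\alpha t\dot x$ contributes $\OO(1/T)$. Dividing by the total weight, which is comparable to $T^{1-r}$, we obtain
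\[
\tilde x_T=A^T\tilde\lambda_T+\OO(T^{r-2}),\qquad\|\tilde\lambda_T\|\lesssim T^{2+r-q},\qquad\|A\tilde x_T-b\|\lesssim T^{-q}
\]
for some $\tilde\lambda_T\in\Y$. Therefore
\[
\frac1j=\langle b-A\tilde x_T,e_j'\rangle+\langle\tilde x_T,e_j\rangle\lesssim\frac{T^{-q}}{\sigma_j}+\sigma_jT^{2+r-q}+T^{r-2}.
\]
Choose $T$ with $T^{1+r/2}=1/\sigma_j$. The right-hand side becomes $2T^{1+r/2-q}+T^{r-2}$, which tends to zero exponentially fast in $j$. This contradiction proves the first assertion. The unboundedness of $\lambda$ follows from Lemma \ref{dual}.
\end{proof}

\end{document}
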